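# Take Rates In Backgammon Money Games Under Small Jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

Cube handling is studied in Higgins's jump model, in the limit where the cubeless win probability moves by small bounded jumps. Expected win and loss sizes are held constant. Near the take and cash points the jumps must have a uniformly regular density, which may depend on an otherwise arbitrary hidden Markov state.

For a game started inside the market window and played optimally, two thirds of initial doubles and one half of redoubles are taken in the limit. These fractions do not depend on the jump distribution, its volatility or the gammon rates. They determine the limiting law of the final stake, which the continuous model leaves undetermined. Without gammons, the variance of the score of an even game tends to 5.

When the hidden state is finite and irreducible and the rescaled jump laws converge, the three cubeful equities and Janowski's cube life indexes are found exactly to first order. With neither gammons nor a hidden state the constants are explicit, and the expected absolute jump size does not determine them.

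## 1. A universal law for cube actions

*Background*

Keeler and Spencer [1] treated the probability of winning as a Brownian motion. In this "live cube limit" every double comes exactly when the opponent is indifferent between taking and passing. The model therefore fixes the equity of the game but not its outcome. Without gammons, every game is worth one point if all doubles are passed, and the score has infinite variance if all are taken. Both responses are optimal.

Real games move in steps. Zadeh and Kobliska [2] studied this for races by simulation. Janowski [3] interpolated between the dead and live cube limits with a fitted cube life index, and most engines still use formulas based on his [5]. Higgins [4] sought to derive that index from the jumps themselves. He wrote down integral equations for the equities, approximated their solution, and proposed that only the expected absolute jump size matters. More recently, Ju et al. [6] extended the continuous model to other multipliers and to a limited number of doubles.

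This paper analyzes Higgins's equations rigorously for small jumps. The main result is that the jumps break the tie between taking and passing, and always in the same proportions. I know of no earlier proof of this or of the expansions in Section 2.

*The jump model*

Let $W,L\ge1$ be the expected sizes of a win and a loss, held constant as in [3] and [4]. Put

$$B=W+L+\tfrac12,\qquad t=\frac{L-\frac12}{B},\qquad c=\frac{L+1}{B},\qquad r_1=\frac tc,\qquad r_2=\frac{1-c}{1-t}.$$

Here $t$ and $c$ are the live cube take and cash points. The cube is owned by the player ($O$), unavailable to her ($U$), or centered ($C$). The live cube equities $\Lambda_O,\Lambda_U,\Lambda_C$ are piecewise linear from $(0,-L)$ to $(1,W)$. The first breaks at $(c,1)$, the second at $(t,-1)$, and the third at both. Their slopes on $[t,c]$ are $B$, $B$ and $4B/3$. The slopes of the outer pieces are $B\gamma_W$ and $B\gamma_L$, where

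$$\gamma_W=\frac{W-1}{W-\frac12},\qquad \gamma_L=\frac{L-1}{L-\frac12}.$$

For each small $\varepsilon$, the game is a Markov chain $Z_n=(P_n,Y_n)$ with transition operator $K$. The cubeless win probability is $P_n\in[0,1]$. The rest of the position is $Y_n$, in a standard Borel space that may depend on $\varepsilon$. Let $Q(p,y)$ be the law of $(\xi,Y_1)$ from the state $(p,y)$, where $\xi=(P_1-p)/\varepsilon$. Write $\|\cdot\|$ for total variation distance and $\theta_h$ for translation of $\xi$ by $h$. I assume:

- **(J1)** $P_n$ is a martingale, $|\xi|\le1$, and from every state $P_n$ almost surely reaches 0 or 1, which ends the game.
- **(J2)** For $a\in\{t,c\}$ and each $R$, $\|Q(p,y)-Q(a,y)\|\to0$ as $\varepsilon\to0$, uniformly over $y$ and $|p-a|\le R\varepsilon$.
- **(J3)** For $a\in\{t,c\}$, $\|\theta_hQ(a,y)-Q(a,y)\|\le\omega(|h|)$, where $\omega$ is a fixed nondecreasing function with $\omega(0+)=0$.

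The last two conditions concern only the neighborhoods of $t$ and $c$. They hold if there is no $Y$ and $\xi$ has a density $f_p$ that is $L^1$-continuous in $p$. They also hold if $\xi=\eta(p,Y)\xi'$, where $\xi'$ is independent noise with a density and $\eta$ is bounded away from zero and continuous in $p$, uniformly in $Y$. Here $Y$ can be any autonomous Markov chain. It need not be stationary or mixing.

A double is worth $G=\min(2E_U,1)$ to the player, and a double by the opponent leaves her with $G'=\max(2E_O,-1)$. Higgins's equations are

$$E_S=KV_S,\qquad V_O=\max(E_O,G),\quad V_U=\min(E_U,G'),\quad V_C=\min(\max(E_C,G),G'),\tag{1}$$

with $E_S=-L$ at $p=0$ and $E_S=W$ at $p=1$. Thus $V_S$ is the equity before the cube decision and $E_S$ is the equity of not doubling.

The equations are monotone and preserve the range $[-L,W]$, so iteration from below gives a bounded solution. Everything below holds for every bounded measurable solution, and uniqueness is not needed. As in [4], *optimal* play means choosing an action with the best equity in (1). Ties may be broken in any way.

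*The take rates*

Start in cube state $S\in\{O,C\}$ against an optimal opponent. Let $\sigma$ be the time at which the game ends or, if $S=C$, he first doubles. The player chooses any stopping time $\tau$ and doubles if $\tau<\sigma$. Her expected total cube error is

$$\rho=\mathbb E\Big[\sum_{n<\tau\wedge\sigma}(V_S-E_S)(Z_n)+(V_S-G)(Z_\tau)\mathbf 1_{\tau<\sigma}\Big].$$

Every term is nonnegative, and optimal play has $\rho=0$.

**Theorem 1.** *Assume (J1)–(J3) and $\rho=o(\varepsilon)$. Let the initial win probability $p_0$ lie in a compact subset of $(0,c)$ if $S=O$, or of $(t,c)$ if $S=C$. As $\varepsilon\to0$, the player doubles with probability $\pi_S+o(1)$, where*

$$\pi_O=\frac{p_0}{c},\qquad \pi_C=\frac{p_0-t}{c-t}.$$

*Given that she doubles, $P_\tau\to c$ in probability, and*

$$\mathbb P(\text{the double is taken}\mid\text{she doubles})\longrightarrow\begin{cases}2/3&\text{for an initial double }(S=C),\\[2pt] 1/2&\text{for a redouble }(S=O).\end{cases}$$

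*The convergence is uniform in the initial state. The same holds with the players exchanged.*

So a player who is never passed is doubling too early. A correct player is passed on a third of her initial doubles and half of her redoubles. Any rule with a different limiting take rate loses equity of order at least $\varepsilon$.

The idea is to raise the player's win probability slightly while she keeps the same plan. Her equity rises with the slope of $\Lambda_S$. Her payoff rises only when the double is taken, and then with slope $2B$. The take rate must be the ratio of these slopes, which is $B/2B$ or $(4B/3)/2B$. Appendix 1 turns this into a proof.

A first-order condition of this kind is familiar as the critical fractile of inventory theory. It also underlies the generalized parking problem of Woodroofe, Lerche and Keener [7] and Beibel [8], in which a process with independent increments and positive drift is stopped against a given convex loss. Here there is no drift, the increments are dependent, the payoff is itself an unknown, and the game can jump into the too-good region.

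Condition (J3) cannot simply be dropped. With steps of $\pm\varepsilon$ and stationary pure strategies, a redouble approached from below always occurs at the same lattice point and gets the same answer.

*The final stake*

Let $\mathcal N$ be the number of doubles taken, so the final stake is $2^{\mathcal N}$.

**Corollary 2.** *Assume (J1)–(J3). Let both sides play optimally from a centered cube and a fixed $p_0\in(t,c)$. The cube actions and the winner converge in law to the following scheme.*

- *The player doubles first with probability $\pi_C$, and otherwise the opponent does. This double is taken with probability $2/3$.*
- *After a take by the player, she redoubles with probability $r_1$ and otherwise loses. After a take by the opponent, he redoubles with probability $r_2$ and otherwise loses.*
- *Each redouble is taken with probability $1/2$.*

*For $a>0$, the $a$-th moment of the final stake converges to its finite value under this scheme if $4^{a-1}r_1r_2<1$. It is infinite for all small $\varepsilon$ if $4^{a-1}r_1r_2>1$.*

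In particular, for small $\varepsilon$ the score has an expectation even though the cube is unlimited. If $W=L$, its variance is finite for $W<2$ and infinite for $W>2$. Without gammons $r_1=r_2=1/4$, and

$$\mathbb P(\mathcal N=0)\to\frac13,\qquad \mathbb P(\mathcal N=k)\to\frac{14}{3}\,8^{-k}\quad(k\ge1).$$

The mean square of the score then tends to $\frac13+\frac{14}3\sum_{k\ge1}2^{-k}=5$.

## 2. Calculating the cost of the jumps

*The equation near the cash point*

Unlike the take rates, the equities depend on the jump law. This section adds one assumption.

- **(J4)** $Y$ takes values in a fixed finite set. The law $Q(c,y)$ converges in total variation to some $Q^+(y)$, and the law of $(-\xi,Y_1)$ under $Q(t,y)$ converges to some $Q^-(y)$. Under each limit the chain $Y$ is irreducible.

Let $K^\pm$ be the operators on functions of $(x,y)$, $x\in\mathbb R$, whose steps have laws $Q^\pm$. For $m>1$ and $0\le\gamma<1$ consider

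$$v=\max\big(K^\pm v,\ \min(mx,0)\big),\qquad v-\min(x,\gamma x)\ \text{bounded}.\tag{2}$$

For the parameters used below, Appendix 2 shows that (2) has exactly one solution, and that

$$\kappa^\pm(m,\gamma)=\lim_{x\to-\infty}\big(x-v(x,y)\big)$$

exists and does not depend on $y$. This constant measures the cost of not being able to double exactly at the cash point. Put

$$\kappa_O=\kappa^+(2,\gamma_W),\quad \kappa_U=\kappa^-(2,\gamma_L),\quad \kappa_C^+=\kappa^+(\tfrac32,\tfrac34\gamma_W),\quad \kappa_C^-=\kappa^-(\tfrac32,\tfrac34\gamma_L),$$

$$a_O=\frac{\kappa_O-r_2\kappa_U}{1-r_1r_2},\qquad a_U=\frac{\kappa_U-r_1\kappa_O}{1-r_1r_2}.$$

*Equities and cube decision points*

**Theorem 3.** *Assume (J1)–(J4). For every $y$, the correct response to a double switches within $o(\varepsilon)$ of the take and cash points*

$$TP=t+\varepsilon r_1a_O,\qquad CP=c-\varepsilon r_2a_U.$$

*Uniformly for $p$ in compact subsets of $(0,c)$, $(t,1)$ and $(t,c)$ respectively,*

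$$E_O=\Lambda_O-\varepsilon Ba_O\,\frac pc+o(\varepsilon),\qquad E_U=\Lambda_U+\varepsilon Ba_U\,\frac{1-p}{1-t}+o(\varepsilon),$$

$$E_C=\Lambda_C-\frac{4B\varepsilon}{3}\cdot\frac{(\kappa_C^+-r_2a_U)(p-t)-(\kappa_C^--r_1a_O)(c-p)}{c-t}+o(\varepsilon).$$

Now suppose there is no $Y$. Consider the random walk with steps $Q^+$, and let $H$ be its first positive value when started from zero. Let $\zeta$ have density $\mathbb P(H>r)/\mathbb EH$ for $r>0$. This is the limiting overshoot of the walk over a distant level.

**Theorem 4.** *Assume (J1)–(J4), with no hidden state and $W=1$. Define $\beta_m$ by $\mathbb P(\zeta<\beta_m)=1/m$. Then*

$$\kappa^+(m,0)=\mathbb E\big[(\zeta-\beta_m)^++(m-1)(\beta_m-\zeta)^+\big].$$

*The lowest win probability at which a redouble is correct is $CP-\varepsilon\beta_2+o(\varepsilon)$. For an initial double it is $CP-\varepsilon\beta_{3/2}+o(\varepsilon)$.*

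So the redoubling window is the median of the overshoot, and the initial doubling window is its two-thirds quantile.

## 3. Connection to Janowski's model

Janowski's refined model has $E_O=p(W+L+x_1/2)-L$ and $E_U=W-(1-p)(W+L+x_2/2)$. Under the assumptions of Theorem 3, and on its ranges of $p$, both formulas are exact to first order with

$$x_1=1-\frac{2B^2a_O}{L+1}\,\varepsilon,\qquad x_2=1-\frac{2B^2a_U}{W+1}\,\varepsilon.$$

Theorem 3 also gives a precise form to Higgins's distinction between local and remote volatility. The doubling decision is governed by $v(x,y)$ and can depend on the current $y$. The take point does not, to first order. It depends on the jumps at the far end of the market window through $\kappa_O$. It also depends, with the opposite sign, on the jumps at the near end through $\kappa_U$.

The expected absolute jump $\alpha=\varepsilon\,\mathbb E|\xi|$ does not determine these corrections. Take $W=L=1$, no hidden state, and the same symmetric density at $t$ and $c$. Theorems 3 and 4 give

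$$TP=\frac15+\frac{\varepsilon}{5}\,\mathbb E|\zeta-\beta_2|.$$

The linear approximation in [4] gives $\frac15+\frac\alpha8$ to first order. The density of $\zeta$ is at most $1/\mathbb EH$, so $\mathbb E|\zeta-\beta_2|\ge\mathbb EH/4$. For symmetric densities, Spitzer's formula gives $\mathbb EH=\sqrt{\mathbb E\xi^2/2}$ [9, XVIII.5]. The ratio $\sqrt{\mathbb E\xi^2}/\mathbb E|\xi|$ is unbounded over such densities, so the true correction can be an arbitrarily large multiple of $\alpha$. No formula in $\alpha$ alone is correct to first order.

## 4. Conclusions

Under (J1)–(J3), small jumps select one mixture of takes and passes from all those that the continuous model allows. Two thirds of initial doubles and half of redoubles are taken, and this fixes the limiting law of the final stake. Under (J4) the cube life indexes are determined by equation (2) and need no fitting.

These are limit theorems for a model. They give no rate of convergence, and they do not cover unbounded jumps, discrete jump laws, or values of $W$ and $L$ that change during the game. How closely real backgammon follows the two fractions is an empirical question, which can be tested by counting takes in self-play.

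## Appendix 1: proof of the take rate law

Throughout, $\varepsilon$ is small and the constants $C$ depend only on $W,L,\omega$. Put $x=(p-c)/\varepsilon$ and $X_n=(P_n-c)/\varepsilon$, and write functions of the state as functions of $(x,y)$. A *window* is a set $\{|x|\le R\}$ with $R$ fixed as $\varepsilon\to0$.

*Distance from the live cube limit*

**Lemma 5.** *Under (J1), $E_S$ and $V_S$ are within $C\varepsilon$ of $\Lambda_S$. Moreover,*

$$E_S-G\ge c-p-C\varepsilon\quad(p\le c,\ S=O,C),\qquad G'-E_S\ge p-t-C\varepsilon\quad(p\ge t,\ S=U,C).\tag{3}$$

*Proof.* Let $D(p)=(W+L)p-L$ be the dead cube equity. Since $E_O(Z_n)$ is a bounded supermartingale, $E_O\ge D$. Likewise $E_U\le D$, and so $G\le G'$.

Let $\Gamma_a$ and $\Gamma'_a$ be piecewise linear from $(0,-L)$ to $(1,W)$, with one break at $(a,1)$ and $(a,-1)$ respectively. Both are nonincreasing in $a$. If $D(a)\le1$, then $\Gamma_a$ is concave and $\Gamma_a\ge D$. The process $V_O(Z_n)$ is a martingale until $V_O=G$ or the game ends. Optional stopping therefore gives

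$$D(a)\le1\ \text{ and }\ G\le\Gamma_a\quad\Longrightarrow\quad E_O\le V_O\le\Gamma_a.\tag{4}$$

Let $u$ be the largest number such that $E_O\le-\frac12$ at all states with $p<u$. Then $D(u)\le-\frac12$, and the conclusion of (4) implies $u\ge r_1a$. First apply (4) with $D(a)=\frac12$, using $G\le\min(2D,1)\le\Gamma_a$. This gives $D(u)\ge-(L+\frac14)/(L+1)$. Hence $u'=u-\varepsilon$ satisfies $-1<D(u')<-\frac12$.

The process $V_U(Z_n)$ is a submartingale, and $V_U\le-1$ when $p<u$. The chain cannot cross $[u',u)$ without landing in it. Stop when it lands there or the game ends, and compare with the line extending the piece of $\Gamma'_{u'}$ on which it started. This gives $V_U\le\Gamma'_{u'}$ everywhere. By linearity, $E_U\le\Gamma'_{u'}$ for $p\ge u$.

Now define $a$ by $\Gamma'_{u'}(a)=\frac12$, that is, $1-a=r_2(1-u')$. Then

$$W-D(a)=r_2\big(W-D(u')\big)\ge r_2\big(W+\tfrac12\big)>W-1,$$

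so $D(a)\le1$. Also $G\le\Gamma_a$, by three cases:

- For $p<u$ we have $G\le2D\le D\le\Gamma_a$.
- For $u\le p\le a$ we have $G\le2\Gamma'_{u'}\le\Gamma_a$. The last inequality compares linear functions on $[u',a]$ and holds at both ends.
- For $p\ge a$ we have $G\le1\le\Gamma_a$.

So (4) applies, and $u\ge r_1-r_1r_2(1-u+\varepsilon)$. Since $t=r_1-r_1r_2(1-t)$ and $r_1r_2<1$, we get $u'\ge t-C\varepsilon$ and $a\ge c-C\varepsilon$. Thus $V_O\le\Lambda_O+C\varepsilon$ and $V_U\le\Lambda_U+C\varepsilon$. Exchanging the players gives the lower bounds. The bounds on $E_O$ and $E_U$ follow from $E_S=KV_S$.

For the centered cube, stop when $V_C=G'$, or $|P_n-c|\le\varepsilon$, or the game ends. Until then $V_C(Z_n)$ is a supermartingale. Also $\Lambda_C(P_n)$ is a submartingale, because $\Lambda_C$ is convex on each side of $c$. At the stopping time $V_C\ge\Lambda_C-C\varepsilon$, since $\max(2\Lambda_O,-1)\ge\Lambda_C$ and $V_C\ge G$. So this bound holds at the start too. The upper bound is symmetric, and the bounds on $E_C$ follow.

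Finally, $\Lambda_S-2\Lambda_U\ge c-p$ on $[0,c]$ for $S=O,C$. This and its mirror image give (3). ∎

By (3), in any window $V_U=E_U$, and $V_S=\max(E_S,G)$ for $S=O,C$. The latter equals $E_S$ when $x\le-C$.

*Harmonic functions are nearly flat*

Fix $h_0\in(0,1]$ with $\omega(h_0)\le\frac12$. Comparing the interval $[-h_0/2,h_0/2)$ with its translate by $h_0$ shows that $Q(c,y)$ gives it probability at most $3/4$. By (J2), in any window,

$$\mathbb E\xi^2\ge v_0:=h_0^2/32.\tag{5}$$

**Lemma 6.** *Fix $n\ge1$. Suppose that $|\varphi|\le C_0$ and that $K\varphi=\varphi$ wherever $|x-\bar x|\le n+1$. Then*

$$|\varphi(\bar x+h,y)-\varphi(\bar x,y)|\le3C_0/\sqrt n+o(1),$$

*uniformly over $y$, $|h|\le h_0$ and $\bar x$ in a bounded set.*

*Proof.* The argument is a version of the Mineka coupling [10]. At both states $\varphi=K^n\varphi$. By (J2) we may use the step law $Q(c,y)$ for all $n$ steps, at a cost of $o(1)$.

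By (J3) there is a measure $\mu_y$ of mass $\frac12$ such that $\mu_y$ and $\theta_h\mu_y$ are both at most $Q(c,y)$. Write $Q(c,y)=\frac12(\mu_y+\theta_h\mu_y)+\nu_y$. So with probability $\frac12$ a step is drawn from $2\mu_y$, and a fair coin decides whether to add $h$ to it. The coins do not affect $Y$.

The number $k$ of coins used is binomial $(n,\frac12)$. Condition on everything except their outcomes. Moving the start by $h$ then shifts a binomial $(k,\frac12)$ variable by one, which changes its law by at most $(k+1)^{-1/2}$. Finally, $\mathbb E(k+1)^{-1/2}\le\sqrt{2/(n+1)}$. ∎

Define the margin

$$M=\frac{2E_U-1}{2B\varepsilon},\qquad\text{so that}\qquad G=1+2B\varepsilon\min(M,0).$$

The opponent takes if $M<0$ and passes if $M>0$. In any window, $M-x=(E_U-\Lambda_U)/(B\varepsilon)$ is harmonic and bounded by $C$. Applying Lemma 6 with $n$ arbitrarily large gives, uniformly in any window and for $|h|\le h_0$,

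$$M(x+h,y)=M(x,y)+h+o(1).\tag{6}$$

*Proof of Theorem 1*

Write $V=V_S$, and let $s$ be the slope of $\Lambda_S$ on $[t,c]$. Fix a large $R$ and $R'>R+1$. The terms $o(1)$ may depend on $R$, $R'$ and $h$, but the constants $C$ do not.

**Step 1: reaching the cash point.** Let $T_0$ be the first time that $X_n\ge-R-1$, and let $A=\{T_0<\tau\wedge\sigma\}$. By (3), a double at or before $T_0$ is an error of at least $\varepsilon$. Such a double therefore has probability at most $\rho/\varepsilon=o(1)$. I claim that

$$\mathbb P(A)=\pi_S+o(1).\tag{7}$$

It suffices to show this for the event $\{T_0<\sigma\}$. For $S=O$ it is optional stopping for $P_n$.

For $S=C$, the process $V(Z_n)$ is a martingale up to $T=T_0\wedge\sigma$. Hence $\mathbb E\Lambda_C(P_T)=\Lambda_C(p_0)+O(\varepsilon)$. On $[0,c]$, $\Lambda_C$ is a linear function plus a positive multiple of $(t-p)^+$. So $\mathbb E(t-P_T)^+=O(\varepsilon)$. By (3), $P_T\le t+C\varepsilon$ when $\sigma\le T_0$. Now $\mathbb EP_T=p_0$ gives (7).

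**Step 2: the double comes promptly.** On $A$, let $T_1$ be the first time after $T_0$ that $|X_n|\ge R'$, and put $N=\tau\wedge T_1$. For small $\varepsilon$ we have $\sigma>T_1$ on $A$. Write $\mathbb E_A$ for $\mathbb E[\,\cdot\,;A]$, and let $A'=A\cap\{\tau<T_1\}$. By (5), $\mathbb E_A(T_1-T_0)\le(R'+1)^2/v_0$. The definition of $\rho$ gives

$$\mathbb E_AV(Z_{T_0})=\mathbb E_AV(Z_N)+o(\varepsilon),\qquad \mathbb E[(V-G)(Z_\tau);A']=o(\varepsilon).\tag{8}$$

In a window, $\Lambda_S$ is a linear function of $x$ minus $\frac12(s-B\gamma_W)\varepsilon|x|$, and $s>B\gamma_W$. So (8) and Lemma 5 imply

$$\mathbb E_A|X_N|\le\mathbb E_A|X_{T_0}|+C.\tag{9}$$

In particular,

$$\mathbb P(A\setminus A')\le(R+C)/R'.\tag{10}$$

**Step 3: close decisions are rare.** By Lemma 5 there is a constant $C_1$ such that $|M|\le1$ implies $|x|\le C_1-1$. Let $F$ be the even convex function with $F(0)=0$ and $F''=\mathbf 1_{|x|\le C_1+1}$. It differs from $(C_1+1)|x|$ by a bounded amount. So (9) gives $\mathbb E_A[F(X_N)-F(X_{T_0})]\le C$.

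By (5), each step from $|x|\le C_1$ increases $F$ by at least $v_0/2$ in expectation. No step decreases it in expectation. Hence

$$\mathbb E_A\,\#\{n\in[T_0,N):|X_n|\le C_1\}\le C.\tag{11}$$

Let $h>0$, and let $k\ge1$ be an integer with $3kh\le h_0$. By (6), the translates of the set $\{|M|\le h\}$ by $0,3h,\dots,3(k-1)h$ in $x$ are disjoint for small $\varepsilon$. From a state with $|x|\le C_1$, (J2) and (J3) show that the one-step probabilities of these sets differ from that of the first by at most $\omega(3kh)+o(1)$. So the probability of stepping into $\{|M|\le h\}$ is at most $1/k+\omega(3kh)+o(1)$.

Let $\delta(h)$ be the minimum of $1/k+\omega(3kh)$ over the allowed $k$. Then $\delta(h)\to0$ as $h\to0$. Since $\tau>T_0$ on $A$, (11) yields

$$\mathbb P\big(A',\,|M(Z_\tau)|\le h\big)\le C\delta(h)+o(1).\tag{12}$$

**Step 4: shifting the plan.** For $|h|\le h_0$, write $V^h(x,y)=V(x+h,y)$, and define $G^h$ similarly. In a window $KV\le V$, and by Lemma 5 the function $V$ varies by $O(\varepsilon)$ over one step. So (J2) gives $KV^h\le V^h+o(\varepsilon)$. Therefore

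$$\mathbb E_AV^h(Z_{T_0})\ge\mathbb E_AV^h(Z_N)-o(\varepsilon).$$

Subtract (8). Use $V^h\ge G^h$ on $A'$. On $A\setminus A'$, use $V^h-V\ge-C\varepsilon$ and (10). The result is

$$\mathbb E_A(V^h-V)(Z_{T_0})\ge\mathbb E[(G^h-G)(Z_\tau);A']-C\varepsilon R/R'-o(\varepsilon).$$

To evaluate the left side, apply Lemma 6 to $(V-\Lambda_S)/\varepsilon$, with $\bar x=X_{T_0}\in[-R-1,-R)$ and $n=\lfloor R/2\rfloor$. This shows that $(V^h-V)(Z_{T_0})=\varepsilon\big(sh+O(R^{-1/2})+o(1)\big)$. To evaluate the right side, use (6). Writing $M$ for $M(Z_\tau)$, we obtain

$$sh\,\mathbb P(A)+e\ \ge\ 2B\,\mathbb E\big[\min(M+h,0)-\min(M,0);\,A'\big],$$

where $e=C(R^{-1/2}+R/R')+o(1)$.

Take $h>0$ and apply this to both $h$ and $-h$. The integrand is at least $h\mathbf 1_{M<-h}$ in the first case and at least $-h\mathbf 1_{M<h}$ in the second. Hence

$$\mathbb P(A',M<-h)-\frac eh\ \le\ \frac{s}{2B}\,\mathbb P(A)\ \le\ \mathbb P(A',M<h)+\frac eh.\tag{13}$$

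**Step 5: conclusion.** The probability that $A'$ occurs and the double is taken lies between the outer two probabilities in (13). By (12), those differ by at most $C\delta(h)+o(1)$. By Step 1 and (10), the event that she doubles differs from $A'$ by probability at most $(R+C)/R'+o(1)$. On $A'$ we have $|P_\tau-c|\le R'\varepsilon$.

Let $\varepsilon\to0$, then $R'\to\infty$, then $R\to\infty$, and finally $h\to0$. By (7), she doubles with probability $\pi_S+o(1)$, and she doubles and is taken with probability $\pi_S\,s/(2B)+o(1)$. The ratio $s/(2B)$ is $\frac12$ for $S=O$ and $\frac23$ for $S=C$. ∎

*Proof of Corollary 2*

By Lemma 5, an optimal double by the player that is correctly taken occurs within $C\varepsilon$ of $c$. One by the opponent occurs within $C\varepsilon$ of $t$. Apply Theorem 1 at the start and again after each take. Steps 1 and 2 show that, up to probability $o(1)$, an owner who never redoubles loses. This gives the limiting scheme.

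Because Theorem 1 is uniform, the conditional probability that a take is followed by another is $r_1/2+o(1)$ or $r_2/2+o(1)$, alternately. So for any small $\eta>0$, all small $\varepsilon$ and all $j\ge0$,

$$\tfrac12\left(\tfrac14r_1r_2-\eta\right)^j\le\mathbb P(\mathcal N\ge2j+1)\le\left(\tfrac14r_1r_2+\eta\right)^j.$$

The upper bound gives dominated convergence when $4^{a-1}r_1r_2<1$. The lower bound gives divergence when $4^{a-1}r_1r_2>1$. ∎

## Appendix 2: proof of the first-order expansions

Overshoot corrections to diffusion approximations are classical for fixed boundaries; see Siegmund [11]. Here the boundaries are chosen by the two players and depend on each other.

*The limiting equation*

By (J1), (J3) and (J4), the steps under $Q^+$ have mean zero, lie in $[-1,1]$ and have densities. So $K^+$ maps locally bounded measurable functions to continuous ones. Everything below also applies to $K^-$.

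**Lemma 7.** *Every bounded continuous $w$ with $w\le K^+w$ is constant. Equation (2) has at most one solution. For that solution, $x-v(x,y)$ has a limit as $x\to-\infty$ that does not depend on $y$.*

*Proof.* Observe the $K^+$ chain at the returns of $Y$ to a fixed value. Its first coordinate is then a random walk whose steps have mean zero and a density. By the Chung–Fuchs theorem [9, VI.10], it visits every interval infinitely often. The bounded submartingale $w(X_n,Y_n)$ converges, so $w$ is constant.

Let $v_1,v_2$ solve (2), and put $\lambda=\min(x,\gamma x)$. The function $w=(v_1-v_2)^+$ is bounded and continuous, and $w\le K^+w$. So it is constant. If the constant is positive, then $v_1>\min(mx,0)$ everywhere, and hence $v_1=K^+v_1$. Since $\lambda$ is concave, $v_1-\lambda$ is then bounded and subharmonic, so it too is constant. This forces $K^+\lambda=\lambda$, which fails at $x=0$. Thus $v_1\le v_2$, and by symmetry $v_1=v_2$.

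Far to the left we have $v>mx$, so $x-v$ is bounded and harmonic there. Its translates are equicontinuous. Their limits as the translation tends to $-\infty$ are harmonic everywhere, and hence constant. So the oscillation of $x-v$ on the strip $-k-1\le x\le-k$ tends to zero as $k\to\infty$. A chain started to the left of this strip almost surely enters it. By optional stopping, the oscillation on all of $x\le-k$ is no larger. ∎

*Proof of Theorem 3*

If $|\varphi|\le C$, then (J2) and (J3) give

$$|K\varphi(x+h,y)-K\varphi(x,y)|\le2C\omega(|h|)+o(1)$$

in any window. By Lemma 5 and the Arzelà–Ascoli argument, every sequence $\varepsilon\to0$ has a subsequence along which all the functions $(E_S-\Lambda_S)/\varepsilon$ converge locally uniformly in $x$. We may arrange the same around $t$. Work along such a subsequence.

The limit of $M-x$ is bounded and $K^+$-harmonic. By Lemma 7 it is a constant, say $-b$. So the opponent's response switches at $c+\varepsilon b+o(\varepsilon)$. In the same way the player's response switches at $t+\varepsilon b'+o(\varepsilon)$ for some constant $b'$. Lemma 5 rules out switches outside these windows.

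Let $S\in\{O,C\}$, and put $m=2B/s$ and $\gamma=B\gamma_W/s$. Passing to the limit in (1), the function $(V_S-1)/(s\varepsilon)$ converges to some $\tilde v$ with

$$\tilde v=\max\big(K^+\tilde v,\ \min(m(x-b),0)\big),\qquad\tilde v-\min(x,\gamma x)\ \text{bounded}.$$

So (2) has a solution $v$, and by uniqueness $\tilde v(x,y)=v(x-b,y)$. Letting $\varepsilon\to0$ and then $x\to-\infty$,

$$(V_S-\Lambda_S)/\varepsilon\longrightarrow-s\big(b+\kappa^+(m,\gamma)\big).\tag{14}$$

Symmetrically, for $S\in\{U,C\}$, the corresponding limit on the right of $t$ is $B(\kappa_U-b')$ or $\frac43B(\kappa_C^--b')$.

For large $R$, the function $(V_O-\Lambda_O)/\varepsilon$ is harmonic on $0<p<c-R\varepsilon$ and vanishes at $p=0$. Stop the chain when it reaches $x\ge-R-1$ or the game ends. Let $\varepsilon\to0$ and then $R\to\infty$. By (14),

$$\frac{E_O-\Lambda_O}{\varepsilon}\to-B(b+\kappa_O)\frac pc,\qquad\text{and likewise}\qquad\frac{E_U-\Lambda_U}{\varepsilon}\to B(\kappa_U-b')\frac{1-p}{1-t}.$$

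Evaluating the first limit at $t$ and the second at $c$ gives

$$b'=r_1(b+\kappa_O),\qquad b=-r_2(\kappa_U-b').$$

The unique solution is $b=-r_2a_U$ and $b'=r_1a_O$. For it, $b+\kappa_O=a_O$ and $\kappa_U-b'=a_U$. The limits therefore do not depend on the subsequence.

Finally, $(V_C-\Lambda_C)/\varepsilon$ is harmonic between $t+R\varepsilon$ and $c-R\varepsilon$. The same stopping argument shows that its limit interpolates linearly between its two boundary values, which is the stated formula. ∎

*Proof of Theorem 4*

The approach through ladder heights follows [7] and [12]. Let $H_-<0$ be the first negative value of the walk started from zero. Put $\mathcal Uw(x)=\mathbb Ew(x+H)$ and $\mathcal Dw(x)=\mathbb Ew(x+H_-)$. The Wiener–Hopf factorization [9, XII.3] states that

$$I-K^+=(I-\mathcal D)(I-\mathcal U).$$

All steps are bounded, so this applies to every locally bounded measurable function.

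Write $\beta=\beta_m$ and $\ell(x)=x-\min(mx,0)=x^++(m-1)(-x)^+$. Then

$$\mathcal U\ell-\ell=\mathbb EH\cdot\psi,\qquad\psi(x)=\mathbb E\ell'(x+\zeta)=1-m\,\mathbb P(\zeta<-x).$$

The density of $\zeta$ is positive and nonincreasing on an interval starting at zero. So $\psi$ is nondecreasing, negative for $x<-\beta$, and strictly increasing on $[-\beta,0]$ from $\psi(-\beta)=0$.

Let $w(x)$ be the expected value of $\ell$ at the first visit to $[-\beta,\infty)$ of the walk started from $x$. Then $w=\ell$ for $x\ge-\beta$. For $x<-\beta$ we have $w=\mathcal Uw$, and summing $\psi$ over the record positions before that visit shows that $w<\ell$. Thus $\mathcal Uw-w=\mathbb EH\cdot\psi^+$ everywhere, where $\psi^+=\max(\psi,0)$. The factorization gives

$$K^+w-w=\mathbb EH\cdot(\psi^+-\mathcal D\psi^+)\ge0.$$

This is zero for $x\le-\beta$ and strictly positive on $(-\beta,0]$. Hence $w=\min(\ell,K^+w)$, and $v=x-w$ solves (2) with $\gamma=0$. By the renewal theorem,

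$$\kappa^+(m,0)=\lim_{x\to-\infty}w(x)=\mathbb E\ell(\zeta-\beta).$$

By the proof of Theorem 3, $(E_S-G)/(s\varepsilon)$ converges locally uniformly to $(\ell-K^+w)(x-b)$. This limit is positive for $x-b<-\beta$ and negative for $-\beta<x-b\le0$. Inequality (3) excludes doubles further to the left. So the lowest correct double is at $c+\varepsilon(b-\beta)+o(\varepsilon)$, with $m=2$ for a redouble and $m=\frac32$ for an initial double. ∎
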